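\documentclass{theoretics}
\usepackage{amsfonts}
\newcommand\calA{{\mathcal{A}}}
\newcommand\calG{{\mathcal{G}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand\ceil[1]{{\lceil#1\rceil}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Shmoys--Tardos Rounding Theorem for Gross Substitutes, with Applications to Weighted Nash Social Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\ThCSkeywords{Nash Social Welfare, Gross Substitutes, Iterative Rounding}

\begin{document}
\maketitle

\begin{abstract}
We extend Shmoys--Tardos rounding from additive to gross substitutes valuations, at the cost of a logarithmic factor. Any fractional allocation of $m$ items can be rounded in polynomial time, with its marginals preserved, so that \emph{every} agent \emph{always} gets its fractional value up to $\ceil{\log_2 m}+2$ times its largest item value. The loss does not depend on the number of agents. For submodular valuations the loss can be linear in $m$.

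We use the rounding to carry the $e^{1/e}+\epsilon$ ratio of Feng and Li for weighted Nash Social Welfare over to gross substitutes, in two restricted forms. The first allows each agent an additive error, which vanishes for additive valuations. The second has no additive error, but competes only with allocations in which all but one item of each bundle is small relative to that bundle. The unrestricted $e^{1/e}$ ratio remains open.
\end{abstract}

\section{Introduction}

An instance of the weighted Nash Social Welfare problem has a set $\calA$ of $n$ agents and a set $\calG$ of $m$ indivisible items. Agent $i$ has a weight $w_i>0$, where $\sum_i w_i=1$, and a monotone valuation $v_i:2^{\calG}\to\R_{\ge0}$ with $v_i(\emptyset)=0$. An allocation is a tuple of disjoint bundles $(S_i)_{i\in\calA}$. We wish to maximize $\prod_i v_i(S_i)^{w_i}$, and we write $\opt$ for the maximum. Valuations are rational and given by value oracles, and the input size includes the bit length of their values.

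For additive valuations and equal weights, Cole and Gkatzelis \cite{CG} gave the first constant approximation. Barman, Krishnamurthy and Vaish \cite{BKV} reached $e^{1/e}+\epsilon$, and Viswanathan \cite{Vis} recently went slightly below $e^{1/e}$. For arbitrary weights, Feng and Li \cite{FL} obtained $e^{1/e}+\epsilon$ by applying Shmoys--Tardos rounding \cite{ST} to a configuration LP. Feng, Hu and Li \cite{FHL} replaced that LP by a compact relaxation.

For submodular valuations and arbitrary weights, Feng, Hu, Li and Zhang \cite{FHLZ} gave the first constant ratio, which Bei, Feng, Hu, Li and Zhang \cite{BFHLZ} improved to $3.56+\epsilon$. A ratio below $e/(e-1)$ is NP-hard \cite{GKK}. For XOS valuations, the gap of the configuration LP is polynomial in $n$ \cite{CFHLZ}.

Between additive and submodular valuations lies the class of \emph{gross substitutes} (GS) of Kelso and Crawford \cite{KC}. It contains assignment valuations, weighted matroid rank functions, and the Rado valuations studied by Garg, Husi\'c and V\'egh \cite{GHV}. Fujishige and Yang \cite{FY} showed that $v$ is GS if and only if, for all $S,T\subseteq\calG$ and $j\in S\setminus T$,
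\begin{equation}\label{eq:exchange}
v(S)+v(T)\le\max\Big\{v(S-j)+v(T+j),\ \max_{j'\in T\setminus S}\big(v(S-j+j')+v(T+j-j')\big)\Big\}.
\end{equation}
GS valuations are submodular, and for any $p\in\R^{\calG}$ the greedy algorithm maximizes $v(S)-p(S)$; see \cite{PL}.

The Feng--Li argument rests on a property of additive valuations: a fractional allocation can be rounded so that no agent loses more than one item \cite{LST,ST,BD,BCKM}. For GS valuations, the two obvious ways to obtain such a property fail. Let $k$ be even, and take items $1,\dots,2k$, where odd items are worth $2$ and even items are worth $1$. Agent~1 counts only its best item in each of the pairs $\{1,2\},\{3,4\},\dots$, and agent~2 does the same for $\{2,3\},\dots,\{2k,1\}$. Half of every item is worth $3k/2$ to each agent. The Shmoys--Tardos groups may give agent~1 exactly $k/2$ complete pairs, which are worth $k$. A lottery that preserves both expected values must give all even items to one agent, who again gets $k$. A good allocation switches parity in the middle, and so \emph{wastes} an item. The difficulty is to place such switches for many agents at once, without charging many of them to one agent.

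The closest earlier rounding results lose more. Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} round points in a matroid intersection polytope after scaling them down. They obtain concentration bounds, so a guarantee for all agents needs a union bound. Chekuri, Kulkarni, Mehta and Vondr\'ak \cite{CKMV} lose one item per agent for submodular valuations, but relative to the multilinear extension. That benchmark can be a factor $1-1/e$ below the fractional value, even for GS valuations with arbitrarily small items.

\subsection{Our Results and Techniques}

A fractional allocation is a vector $x\in[0,1]^{\calA\times\calG}$ with $\sum_i x_{ij}\le1$ for every $j$. Its value to agent $i$ is the concave closure
\[
v_i^+(x_i)=\max\big\{\E[v_i(T)]:\ \Pr[j\in T]=x_{ij}\text{ for all }j\in\calG\big\},
\]
where the maximum is over distributions of bundles $T$. Write $v(j\mid S)=v(S+j)-v(S)$, and let
\[
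\mu_i=\max_j v_i(j),\qquad \beta_i=\max_j\big(v_i(j)-v_i(j\mid\calG-j)\big).
\]
Thus $\beta_i$ is the most that an item can lose in value to its substitutes. We have $0\le\beta_i\le\mu_i$, and $\beta_i=0$ exactly when $v_i$ is additive. Our main result is the following.

\begin{theorem}\label{thm:round}
Given GS valuations and a rational fractional allocation $x$, a randomized algorithm finds, in expected polynomial time, an allocation with $\Pr[j\in S_i]=x_{ij}$ for all $i,j$ that always satisfies
\begin{equation}\label{eq:main}
v_i(S_i)\ \ge\ v_i^+(x_i)-\mu_i-\big(\ceil{\log_2m}+1\big)\beta_i\qquad\text{for every }i\in\calA.
\end{equation}
An allocation satisfying \eqref{eq:main} can also be found deterministically in polynomial time.
\end{theorem}

For additive valuations this is the classical guarantee. To our knowledge, no bound that is logarithmic in $m$ was known for GS valuations. Since \eqref{eq:main} holds for each agent, it applies to any monotone welfare objective. For instance, maximizing $\min_i v_i^+(x_i)$ and rounding solves max-min allocation with GS valuations up to an additive $O(\log m)\max_i\mu_i$. This is an analogue of the theorem of Bez\'akov\'a and Dani \cite{BD}. The proof also shows that if $\mu_i\le\delta\, v_i^+(x_i)$ for some $\delta\le1/2$, then agent $i$ can be guaranteed a $1-O(\delta\log\frac1\delta)$ fraction of its value, whatever $n$ and $m$ are.

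The theorem is false for submodular valuations, as an example in the style of Feige and Vondr\'ak \cite{FV} shows. Two agents value each of four items at $1$, and any three or four of them at $2$. Agent~1 values $\{1,2\}$ and $\{3,4\}$ at $2$, agent~2 values $\{1,3\}$ and $\{2,4\}$ at $2$, and each values its other pairs at $3/2$. In the sum of $m/4$ disjoint copies, half of every item is worth $m/2$ to each agent. Every allocation leaves some agent with at most $m/2-m/16$.

We give two applications to weighted Nash Social Welfare. The first contains the theorem of Feng and Li as the case where all $\beta_i$ are zero.

\begin{theorem}\label{thm:weak}
For GS valuations and any $\epsilon>0$, a deterministic algorithm finds, in time polynomial in the input size and $1/\epsilon$, an allocation with
\[
\prod_{i\in\calA}\Big(v_i(S_i)+\big(\ceil{\log_2m}+2\big)\beta_i\Big)^{w_i}\ \ge\ \frac{\opt}{e^{1/e}+\epsilon}.
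\]
\end{theorem}

The second has no error term. Call a bundle $T$ \emph{$\delta$-spread} for agent $i$ if all but at most one of its items $j$ have $v_i(j)\le\delta\,v_i(T)$. Let $\opt_\delta$ be the best weighted Nash Social Welfare of an allocation in which every bundle is $\delta$-spread for its owner.

\begin{theorem}\label{thm:spread}
For any $\epsilon\in(0,1)$ there is a $\delta=\Omega(\epsilon^8)$ with the following property. For GS valuations, a deterministic algorithm finds, in time polynomial in the input size and $1/\epsilon$, an allocation of weighted Nash Social Welfare at least $\opt_\delta/(e^{1/e}+\epsilon)$.
\end{theorem}

The configuration LP has gap $e^{1/e}$ for additive valuations \cite{BFHLZ}, so this is the natural target. We do not reach it for all GS instances. The missing case is that of bundles with several large items that have large substitutes. We also do not know whether the logarithm in Theorem~\ref{thm:round} is necessary.

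Our algorithm turns each valuation into an additive one, item by item. An agent holds $t\xi$, where $t<1$ and $\xi$ is a point that moves within a polytope on which the concave closure is affine. When a coordinate of $\xi$ reaches $1$, we give that item a fixed additive weight. The key observation is a dimension count. If the fractional coordinates of $\xi$ sum to $r$, then $\xi$ has at least $r$ degrees of freedom, while the integrality of the supply charges at most $tr$ constraints to it. So the agent can afford the constraint that preserves its value as long as $(1-t)r>1$. When this fails we double $1-t$, which costs at most one item. Once the agent is additive, we replace its value constraint by Shmoys--Tardos groups, which cost the other agents no dimension.

Scaling down to gain freedom appears in \cite{CVZ}. A constant loss per halving appears in Karmarkar and Karp \cite{KK}, and in the necklace splitting algorithm of Alon and Graur \cite{AG}. Our random moves follow dependent rounding \cite{GKPS}.

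\section{Rounding with a Logarithmic Loss}

Section~\ref{sec:closure} proves the dimension bound, Section~\ref{sec:algorithm} states the algorithm, and Section~\ref{sec:analysis} analyzes it.

\subsection{The Concave Closure}\label{sec:closure}

Fix an agent and omit its index. Let $a_j=v(j\mid\calG-j)$ and $u(S)=v(S)-\sum_{j\in S}a_j$. The function $u$ satisfies \eqref{eq:exchange}, and it is monotone because $v$ is submodular. Moreover $u(j)\le\beta$ for all $j$, and $v^+(x)=a\cdot x+u^+(x)$.

Let $p\in\R^{\calG}$ be optimal dual multipliers for the marginal constraints in the LP defining $u^+(x)$. Let $Q$ be the convex hull of the vectors $\one_S$ for which $S$ maximizes $u(S)-p(S)$. By LP duality, $x\in Q$, and $u^+(\xi)-p\cdot\xi$ is constant for $\xi\in Q$. For $\xi\in Q$, let $D(\xi)$ be the linear space parallel to the smallest face of $Q$ that contains $\xi$.

\begin{lemma}\label{lem:dim}
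For every $\xi\in Q$, we have $\dim D(\xi)\ge\sum_{j:\,\xi_j<1}\xi_j$.
\end{lemma}
\begin{proof}
Let $J=\{j:0<\xi_j<1\}$. Coordinates outside $J$ are constant on the face, so $D(\xi)\subseteq\R^J$.

Take vertices $\one_S,\one_T$ of the face and $j\in S\setminus T$. By \eqref{eq:exchange}, there are $S',T'$ with $\one_{S'}+\one_{T'}=\one_S+\one_T$ and $u(S')+u(T')\ge u(S)+u(T)$, where $S'$ is $S-j$ or $S-j+j'$ for some $j'\in T\setminus S$. Both sets maximize $u-p$. Their midpoint lies in the face, so both lie in the face. Since $S'$ is closer to $T$ than $S$ is, induction on the distance shows that $D(\xi)$ is spanned by those vectors of the form $\one_j$ or $\one_j-\one_{j'}$ that it contains.

Form a graph on $J$ with an edge $jj'$ whenever $\one_j-\one_{j'}\in D(\xi)$. A component $C$ that contains some $j$ with $\one_j\in D(\xi)$ contributes $|C|\ge\xi(C)$ to the dimension. Any other component contributes $|C|-1$. In that case the sum of the coordinates in $C$ is constant on the face, so it is an integer. As $\xi(C)<|C|$, we get $\xi(C)\le|C|-1$. Summing over components proves the lemma.
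\end{proof}

\subsection{The Rounding Algorithm}\label{sec:algorithm}

Besides $x$, the algorithm takes an integer $K_i\ge0$ and a rational vector $q_i\in\R^{\calG}_{\ge0}$ for each agent. Every agent is \emph{open} at first and is later \emph{closed}. Omitting its index, an open agent has:
\begin{itemize}
\item a scale $t\in[0,1)$, a point $\xi\in Q$, and a set $F$ of items on which $\xi$ equals $1$;
\item a collection of \emph{pieces}, where piece $e$ has an item $j(e)$, a fixed weight $c_e\ge0$, and a variable size $z_e\in[0,1]$.
\end{itemize}
Its \emph{core} consists of an amount $t\xi_j$ of each item $j\notin F$. Its \emph{holding} $X_j$ is the total amount of $j$ in its core and its pieces. Define
\[
r=\sum_{j\notin F}\xi_j,\qquad
\Phi=q\cdot X+\sum_e c_ez_e+t\big(u^+(\xi)-u(F)\big).
\]
Initially $t=1-2^{-K}$, $\xi=x$ and $F=\emptyset$, and each item $j$ has one piece of weight $0$ and size $2^{-K}x_j$. Hence $X=x$.

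A closed agent has only pieces, which are arranged in \emph{groups}. Each item and each group also has a slack variable in $[0,1]$. We maintain two kinds of \emph{balance equations}. For an item, the holdings and the slack sum to $1$. For a group, the sizes and the slack sum to $1$.

The algorithm repeatedly performs the first applicable step in the following list. Steps 1--3 apply to any open agent.
\begin{enumerate}
\item \textbf{Fix.} If $\xi_j=1$ for some $j\notin F$, create a piece of item $j$ with weight $u(j\mid F)$ and size $t$. Then add $j$ to $F$.
\item \textbf{Close.} If $t=0$ or $r=0$, discard the pieces of size $0$ and sort the others by non-increasing $q_{j(e)}+c_e$. Cut them in this order into groups of total size $1$, splitting pieces where needed. The last group may be smaller, and its slack makes up the difference. Groups without slack are called \emph{full}. The agent is now closed.
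\item \textbf{Shrink.} If $(1-t)r\le1$, create for each $j\notin F$ a piece of weight $0$ and size $(1-t)\xi_j$. Then replace $t$ by $2t-1$.
\item \textbf{Move.} If some agent is open, or some size or slack is fractional, take a direction $\Delta$ from Lemma~\ref{lem:direction} below. Let $\alpha^+,\alpha^->0$ be the longest steps along $\Delta$ and $-\Delta$ that keep all sizes and slacks in $[0,1]$ and every $\xi_i$ in $Q_i$. Move by $\alpha^+\Delta$ with probability $\alpha^-/(\alpha^++\alpha^-)$, and by $-\alpha^-\Delta$ otherwise.
\end{enumerate}
When no step applies, each agent receives the items of its pieces of size $1$.

\subsection{The Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:direction}
Whenever Step 4 is performed, there is a nonzero direction $\Delta$ that changes only fractional sizes, fractional slacks and the points $\xi_i$ of open agents, and has the following properties. It moves each $\xi_i$ within $D(\xi_i)$, it preserves all balance equations, and it preserves $\Phi_i$ for every open agent.
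\end{lemma}
\begin{proof}
Form a bipartite multigraph whose nodes are the items and the groups. A fractional piece of a closed agent is an edge between its item and its group. A fractional piece of an open agent, or a fractional slack, is a \emph{half-edge} at the one node in whose equation it occurs.

Suppose first that no agent is open. No node has degree one, because its equation has an integral right side. So there is an even cycle, or a path that begins and ends with distinct half-edges. Alternating $+1$ and $-1$ along it gives $\Delta$.

Now suppose that the set $O$ of open agents is nonempty. As Steps 1--3 do not apply, every $i\in O$ has $(1-t_i)r_i>1$, and Lemma~\ref{lem:dim} gives $\dim D(\xi_i)\ge r_i$. We ask which changes of the points $\xi_i$ can be compensated on the edges and half-edges.

Consider a connected component $C$, possibly a single node. Root a spanning tree of $C$, at a node with a half-edge if there is one. Working from the leaves, we can restore every equation except that of the root. A half-edge restores this equation too. If there is no half-edge, then by bipartiteness the root's equation holds as soon as the total core amount of the items in $C$ is unchanged. This is one linear condition.

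For a component without half-edges, subtract the sum of its group equations from the sum of its item equations. All fractional edges cancel, so the total core amount in $C$ is an integer. If it is zero, no coordinate that can move belongs to an item of $C$, and the condition is vacuous. Hence the number of conditions is at most the total core amount, which is $\sum_{i\in O}t_ir_i$.

The directions that preserve the balance equations therefore form a space of dimension at least $\sum_{i\in O}(1-t_i)r_i>|O|$. Each $\Phi_i$ is affine in the variables, since $u_i^+$ is affine on $Q_i$. Imposing these $|O|$ further conditions leaves a nonzero direction.
\end{proof}

An agent is involved in at most $m$ Fix steps. It is involved in at most $K$ Shrink steps, since each doubles $1-t$. So it creates $O(m(K+1))$ pieces. Every move makes a size or slack integral, or lowers the dimension of the face containing some $\xi_i$. Thus the algorithm stops after $O(m\sum_i(K_i+1))$ steps. The item equations show that its output is an allocation.

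\begin{lemma}\label{lem:properties}
For every agent, the following hold. Here $z_e$ denotes the size of piece $e$ just after the agent is closed.
\begin{enumerate}[label=(P\arabic*)]
\item Each holding $X_j$ is a martingale. In particular, $\Pr[j\in S]=x_j$. Given the history up to closing, piece $e$ is received with probability $z_e$.
\item The weights $c_e$ of the received pieces sum to at most $u(S)$.
\item We have $0\le q\cdot x+u^+(x)-\sum_e(q_{j(e)}+c_e)z_e\le2^{-K}u^+(x)+K\beta$.
\item Let $\omega_e\ge0$ be non-increasing in the sorted order, and let $s$ be the sum over full groups of the smallest $\omega_e$ in the group. The received pieces always have total $\omega$-value in $[s,\,s+\max_e\omega_e]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Steps 1--3 do not change the holdings, and moves have mean zero. This gives (P1).

The received pieces have distinct items. A piece of positive weight has weight $u(j\mid F_j)$, where $F_j$ is the set of items fixed before its item $j$. Submodularity and monotonicity give (P2).

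Initially $\Phi=q\cdot x+(1-2^{-K})u^+(x)$. Fix and Move steps preserve $\Phi$. Every set in a decomposition of $\xi$ contains $F$, so $0\le u^+(\xi)-u(F)\le\beta r$. A Shrink step therefore lowers $\Phi$ by an amount between $0$ and $(1-t)\beta r\le\beta$. At closing, the last term of $\Phi$ is zero and the core is empty. This gives (P3).

The agent receives exactly one piece from each full group, and at most one from a group that is not full. The piece received from any group after the first has $\omega$-value at most the minimum in the preceding group, which is full. This gives (P4).
\end{proof}

We postpone the proof of the next lemma to Section~\ref{sec:time}.

\begin{lemma}\label{lem:time}
The algorithm runs in expected time polynomial in the input size and $\max_iK_i$. The bound is worst-case if moves are chosen by a deterministic polynomial-time rule. Moreover, for GS valuations $f$, one can solve in polynomial time rational LPs with additional constraints of the form $(z,\lambda)\in yP_f$, where $y\in[0,1]$ may be a variable and
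\[
P_f=\big\{(\xi,\lambda):\ \xi\in[0,1]^{\calG},\ 0\le\lambda\le f^+(\xi)\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
For each agent take $q=a$, and let $\omega_e=a_{j(e)}+c_e\le\mu$. By (P1) and (P4), $\sum_e\omega_ez_e\le s+\mu$. By (P2) and (P4), $v(S)\ge s$. With (P3), we obtain that always
\begin{equation}\label{eq:refined}
v(S)\ \ge\ v^+(x)-2^{-K}u^+(x)-K\beta-\mu .
\end{equation}
Since $u^+(x)\le m\beta$, the choice $K=\ceil{\log_2m}$ gives \eqref{eq:main}. Both outcomes of a move have positive probability, so \eqref{eq:main} also holds if we always choose the first.
\end{proof}

We record one more form of \eqref{eq:refined}. Restricting a valuation to the support of $x_i$ keeps it GS. If all items in that support have value at most $\tau$, then $\beta,\mu\le\tau$ for the restriction. As $u^+\le v^+$, we get
\begin{equation}\label{eq:small}
v(S)\ \ge\ (1-2^{-K})\,v^+(x)-(K+1)\tau .
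\end{equation}

\section{The Ratio \texorpdfstring{$e^{1/e}+\epsilon$}{e to the 1/e + epsilon} for Gross Substitutes}

By subadditivity, $\opt>0$ exactly when the agents can be matched to items that they value. We check this first and assume that it holds. For a given agent, $v_{\min}$ denotes the smallest positive value of a single item.

Let $\ln^+y=\ln\max\{y,1\}$ and $\varphi(y)=\min\{y,1\}+\ln^+y$. The function $\varphi$ is concave and subadditive, and $1+\ln y\le\varphi(y)\le y$. So for all $\theta>0$ and nonnegative $A_1,\dots,A_l,B$,
\begin{equation}\label{eq:upper}
\ln\Big(\sum_hA_h+B\Big)\ \le\ \ln\theta-1+\sum_h\varphi(A_h/\theta)+B/\theta .
\end{equation}
This bound underlies the relaxation of \cite{FHL}. The next lemma is a pointwise form of the $e^{1/e}$ bound of \cite{BKV,FHL}.

\begin{lemma}\label{lem:chord}
Let $0<\sigma\le1$, $W\in[\sigma,\sigma+1]$ and $A\ge0$. Then
\[
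\ln\max\{W,A\}\ \ge\ \ln^+A+(\sigma+1-W)\ln\sigma .
\]
If $W$ and $A$ are random and $\E[W]=1$, then $\E[\ln\max\{W,A\}]\ge\E[\ln^+A]-1/e$.
\end{lemma}
\begin{proof}
The left side is at least $\ln^+A+\ln\min\{W,1\}$. The second term is concave in $W$. It equals $\ln\sigma$ at $W=\sigma$ and $0$ at $W=\sigma+1$, so it lies above the chord between these points. The last claim follows from $\sigma\ln\sigma\ge-1/e$.
\end{proof}

\subsection{An Additive Error: Proof of Theorem~\ref{thm:weak}}

For each agent define
\[
g_i(x_i,\theta)=\ln\theta-1+\sum_j\varphi(a_{ij}/\theta)\,x_{ij}+u_i^+(x_i)/\theta .
\]
Let $\Theta_i$ consist of the numbers $v_{\min}(1+\epsilon)^l$, $l\ge0$, up to the first one that is at least $v_i(\calG)$. By Lemma~\ref{lem:time}, we can maximize $\sum_iw_i\min_{\theta\in\Theta_i}g_i(x_i,\theta)$ over fractional allocations with $\sum_{j:v_i(j)>0}x_{ij}\ge1$ for all $i$. By \eqref{eq:upper}, the optimum is at least $\ln\opt$. Let $x$ attain it.

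Fix an agent. We claim that some $\theta\in[v_{\min},v(\calG)]$ satisfies
\begin{equation}\label{eq:level}
\sum_j\min\{a_j,\theta\}\,x_j+u^+(x)=\theta .
\end{equation}
At $\theta=v(\calG)$, the left side is at most $v^+(x)\le\theta$. At $\theta=v_{\min}$, take $x'\le x$ of total mass $1$ on items of positive value. Then $u^+(x)\ge\sum_jx'_ju(j)$, so the left side is at least $\sum_jx'_j\min\{v(j),\theta\}=\theta$. Both sides are continuous and piecewise linear, so a rational solution exists and is easy to find.

Rounding $\theta$ up to the grid increases $g$ by at most $\epsilon$. By \eqref{eq:level}, we have $g(x,\theta)=\ln\theta+\sum_jx_j\ln^+(a_j/\theta)$. Therefore
\begin{equation}\label{eq:benchmark}
\sum_iw_i\Big(\ln\theta_i+\sum_jx_{ij}\ln^+(a_{ij}/\theta_i)\Big)\ \ge\ \ln\opt-\epsilon .
\end{equation}

We round $x$ with $K=\ceil{\log_2m}$ and $q_j=\min\{a_j,\theta\}$. Scale the agent's values so that $\theta=1$, and condition on the history up to its closing. By (P3) and \eqref{eq:level},
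\[
1-(K+1)\beta\ \le\ \sum_e(q_{j(e)}+c_e)z_e\ \le\ 1 .
\]
Let $\omega_e=\min\{q_{j(e)}+c_e,1\}$. The pieces with $\omega_e=1$ have total size at most $1$, so they all lie in the first group. The truncation lowers each of them by at most $c_e\le\beta$. Hence $d:=1-\sum_e\omega_ez_e$ lies in $[0,(K+2)\beta]$.

Let $W$ be $d$ plus the total $\omega$-value received, and let $\sigma=d+s$ with $s$ as in (P4). Then $W\in[\sigma,\sigma+1]$ and $\E[W]=1$, so $\sigma\le1$. We also have $\sigma>0$. Indeed, if $s=0$, the pieces with $\omega_e>0$ have total size below $1$, and so $d>0$.

Let $A=\max_{j\in S}a_j$, with $A=0$ if $S$ is empty. By (P2), $v(S)+d\ge\max\{W,A\}$. At most one received item has $a_j>1$, so $\ln^+A=\sum_{j\in S}\ln^+a_j$. We apply Lemma~\ref{lem:chord}, remove the conditioning and use (P1) to get
\[
\E\big[\ln\big(v(S)+(K+2)\beta\big)\big]\ \ge\ \sum_jx_j\ln^+a_j-\frac1e .
\]
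Undoing the scaling and summing with weights $w_i$, \eqref{eq:benchmark} shows that the logarithm of the product in the theorem has expectation at least $\ln\opt-1/e-\epsilon$.

To derandomize, keep the scaling $\theta=1$ and give each agent the score $\sum_jX_j\ln^+a_j+\gamma$. Here $\gamma=-1/e$ while the agent is open. Afterwards $\gamma=(\sigma+1-W)\ln\sigma$, with $W$ evaluated at the current sizes. Steps 1--3 do not lower the score, and it is affine during a move. At each move we choose the endpoint with the larger weighted sum of scores. By the first part of Lemma~\ref{lem:chord}, the final score is at most $\ln(v(S)+(K+2)\beta)$. Rescaling $\epsilon$ proves Theorem~\ref{thm:weak}.

\subsection{Spread Bundles: Proof of Theorem~\ref{thm:spread}}

Let $k\ge4$ be an integer, to be chosen as $\Theta(1/\epsilon)$, and let $\delta=k^{-8}$.

\paragraph{The relaxation.}
A \emph{type} for an agent is a pair $(h,U)$, where $h$ is an item with $v(h)>0$, and $U\le v(\calG)$ has the form $v_{\min}(1+1/k)^l$ with $l\ge0$. For each type put
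\[
A=v(h),\qquad B=\max\{U-A,0\},\qquad \rho=\min\{A,2\delta U\}.
\]
In the relaxation, each agent chooses a distribution $y$ over types. For each type it also chooses a vector $\xi\in[0,1]^{\calG}$ with $v^+(\xi)\ge B$, supported on the items of value at most $\rho$. Summed over the agents, the expectation of $\one_h+\xi$ must be at most $1$ in every coordinate. We maximize $\sum_iw_i\E[\ln U_i]$. In the variables $y$ and $y\xi$, this is an LP of the kind in Lemma~\ref{lem:time}.

A $\delta$-spread bundle $T$ of positive value gives a feasible choice. Let $h$ be its most valuable item, round $v(T)$ down to $U$, and let $\xi=\one_{T-h}$. So the optimum is at least $\ln\opt_\delta-1/k$.

Fix an optimal solution and an agent. Expectations below are over its type. Every type satisfies
\begin{equation}\label{eq:discard}
\ln(1+B/A)\ \le\ 2\sqrt\delta\cdot B/\rho .
\end{equation}
To see this, let $\nu=B/\rho$. If $\nu\le1/(4\delta)$, then $B\le2\delta\nu(A+B)\le2\delta\nu A+B/2$, so $B/A\le4\delta\nu\le2\sqrt\delta\,\nu$. Otherwise $\ln(1+B/A)\le\ln(1+\nu)\le\sqrt\nu\le2\sqrt\delta\,\nu$.

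If $\E[B/\rho]\le8k^3$, let $\tau=0$. Otherwise let $\tau>0$ solve $\E[B/\max\{\rho,\tau\}]=8k^3$. Define
\[
L=\E\big[B\cdot\one(\rho\le\tau)\big],\qquad N=\E\big[(B/\rho)\cdot\one(\rho>\tau)\big].
\]
Then $N\le8k^3$, and $L/\tau+N=8k^3$ if $\tau>0$.

\paragraph{The rounding.}
We replace each agent by two auxiliary agents, and round all of them together. The first holds $\E[\one_h]$ and uses $K=0$. It is closed before any move, with one full group. So it receives exactly one item, distributed as $h$, and we keep writing $A$ for its value. The second receives a bundle $R$. We choose its share, at most $\E[\xi]$, so that always
\begin{equation}\label{eq:helper}
v(R+h)\ \ge\ (1-2/k)(A+L).
\end{equation}
If $\tau=0$, then $L=0$ and the empty share will do. Otherwise there are two cases.

\emph{Case 1: $L\ge k^2\tau$.} The share is $\E[\xi\cdot\one(\rho\le\tau)]$. Its value is at least $L$ by concavity, and its items have value at most $\tau$. Take $K=\ceil{\log_2k}$. Applying \eqref{eq:exchange} to $\{h\}$ and $R$ gives $v(R+h)\ge A+v(R)-\tau$. By \eqref{eq:small},
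\[
v(R+h)\ \ge\ A+(1-1/k)L-(K+2)\tau .
\]
Since $(K+2)\tau\le k\tau\le L/k$, we get \eqref{eq:helper}.

\emph{Case 2: $L<k^2\tau$.} Let $H=k^3\tau$. It suffices to ensure $v(R)\ge H$, because $H>kL$ and $\max\{A,kL\}\ge\frac k{k+1}(A+L)$.

For a type with $\rho>\tau$, write $\xi=\xi'+\xi''$, where $\xi'$ is the part on items of value at most $H$. For the other types let $\xi'=\xi''=0$. When $\rho>\tau$, subadditivity gives $B\le v^+(\xi')+\rho|\xi''|_1$. Dividing by $\rho$ and taking expectations,
\[
7k^3\ \le\ N\ \le\ \E[v^+(\xi')]/\tau+\E[|\xi''|_1].
\]
If $\E[|\xi''|_1]\ge1$, we use the share $\E[\xi'']$ with $K=0$. It has a full group, so $R$ contains an item of value above $H$. Otherwise $\E[v^+(\xi')]\ge6H$, and we use the share $\E[\xi']$ with $K=1$. Concavity and \eqref{eq:small} then give $v(R)\ge3H-2H=H$.

\paragraph{The ratio.}
Let $B'=B\cdot\one(\rho\le\tau)$, so that $\E[B']=L$. By \eqref{eq:discard},
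\[
\E[\ln U]\ \le\ \E[\ln(A+B')]+2\sqrt\delta\,N\ \le\ \E[\ln(A+B')]+16/k .
\]
We claim that $\E[\ln(A+B')]\le\E[\ln(A+L)]+1/e$. This is clear if $L=0$. Otherwise choose $\theta\ge L$ with $\E[\min\{A,\theta\}]+L=\theta$, and scale so that $\theta=1$. By \eqref{eq:upper}, $\E[\ln(A+B')]\le\E[\ln^+A]$. Lemma~\ref{lem:chord}, with $W=\min\{A,1\}+L$ and $\sigma=L$, gives $\E[\ln(A+L)]\ge\E[\ln^+A]-1/e$. This proves the claim, and hence
\[
\sum_iw_i\E[\ln(A_i+L_i)]\ \ge\ \ln\opt_\delta-\frac1e-\frac{17}k .
\]
The left side is a linear function of the holdings of the first auxiliary agents. We choose every move so that it does not decrease. With \eqref{eq:helper}, the resulting allocation has welfare at least $(1-2/k)\,e^{-1/e-17/k}\,\opt_\delta$. Theorem~\ref{thm:spread} follows for a suitable $k=\Theta(1/\epsilon)$.

\section{Implementation in Polynomial Time: Proof of Lemma~\ref{lem:time}}\label{sec:time}

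We use the equivalence of optimization and separation \cite{GLS}. Suppose that a rational polytope has vertices of polynomial bit length, and that linear functions can be maximized over it in polynomial time. Then one can also, in polynomial time, separate a point from it, find the affine hull of the smallest face containing a point, and intersect it with a line. Conversely, a separation oracle suffices to solve an LP together with its dual.

The polytope $P_f$ is the convex hull of the points $(\one_S,0)$ and $(\one_S,f(S))$. Maximizing a linear function over it is trivial if the coefficient of $\lambda$ is not positive. Otherwise it amounts to maximizing $f(S)-p(S)$ for some $p$, which the greedy algorithm does. So we can separate from $P_f$. Homogenizing the separating inequality gives an oracle for $(z,\lambda)\in yP_f$. This proves the second claim of the lemma. It also lets us compute the multipliers $p$ of Section~\ref{sec:closure}.

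To maximize $c\cdot\xi$ over $Q$, we run the greedy algorithm with prices $p-\eta c$, for a sufficiently small $\eta>0$ of polynomial bit length. So we can compute the spaces $D(\xi_i)$ and the step lengths $\alpha^\pm$. The direction $\Delta$ is then found by Gaussian elimination.

The system that defines $\Delta$ involves the scales, the piece weights, the vectors $p_i$ and $q_i$, and equations for faces of $0/1$ polytopes. Its bit length is polynomial, independently of that of the current point. A step ends at a bound on a variable or at a facet of some $Q_i$. The new point is therefore an affine function of the old one, with coefficients of polynomial bit length. So the common denominator gains only polynomially many bits per step. There are polynomially many steps, and a coin with rational bias can be sampled in expected polynomial time. This proves the lemma.

Finally, the LPs and scores in Section~3 contain logarithms. Computing them to polynomially many bits changes the logarithm of each guarantee by an arbitrarily small fraction of $\epsilon$.

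\end{document}
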